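# A Short Analysis of Online Learning in Risk Sensitive Constrained MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which expected reward is maximized under a lower bound on the entropic risk of the total utility. For a primal-dual algorithm, Ghosh and Moharrami (2025) state a regret bound of $\tilde{\mathcal O}\big(V_{g,\max}K^{3/4}+\sqrt{H^4S^2A\log(1/\delta)}K^{3/4}\big)$ and a violation bound of $\tilde{\mathcal O}\big(V_{g,\max}\sqrt{H^3S^2A\log(1/\delta)}K^{3/4}\big)$. We give a short proof of both bounds from one telescoping identity. It needs no variational formula for the risk, no continuous augmented MDP, no covering of value functions, and no structural assumption on the optimal policy. The violation bound is proved for the algorithm as published. The regret bound is proved after correcting two parameters of the reward recursion, and we show that it is false if either correction is omitted. With a different dual update, the same lemmas give $\tilde{\mathcal O}(\sqrt K)$ regret and violation.

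## 1. Introduction

A constrained Markov decision process (CMDP) usually restricts the expectation of a cumulative utility. When rare bad outcomes matter, it is natural to restrict its entropic risk instead. Ghosh and Moharrami (2025), henceforth GM, gave the first sublinear regret and violation bounds for this problem in their Theorem 5.1.

Their proof writes the risk as an optimized certainty equivalent (OCE) and passes to an MDP with a continuous budget variable. It assumes that this MDP has an optimal Markov policy. It then covers a class of value functions, compares continuous and discrete budgets by induction, and transfers the result back to the original problem. This suggests a question:

*How much of this machinery do the bounds require?*

**Our Contributions**:

- We prove the bounds from three short lemmas, using the Azuma–Hoeffding inequality as the only outside result. The comparator is started with a budget equal to the constraint threshold, rounded down. Feasibility then makes its expected terminal payoff nonnegative, so no optimal budget has to be found.

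- One identity, valid for every history-dependent policy, gives both optimism and the estimation error. It replaces the two separate recursive arguments of GM, and it removes the continuous augmented MDP and their Assumption 3.2. Concentration is needed only for the original transition kernel.

- We identify two necessary corrections to the published reward recursion. Its cap should be $H-h+1$ instead of $H$, and its bonus should be divided by $\sqrt H$. Appendix A disproves the regret bound when either is omitted. The violation bound needs neither.

- We show that a multiplicative dual update improves $K^{3/4}$ to $\sqrt K$ in both bounds. GM left the improvement in $K$ open.

### 1.1. Related Works

We know of no other proof of GM's theorem. The tools used below are standard, and our contribution is to show that they suffice.

**Risk Sensitive RL:** The link between entropic risk and expected exponential utility is classical (Howard & Matheson, 1972). Budget augmentation appears in Bäuerle & Ott (2011) and Wang et al. (2023) for CVaR, and in Wang et al. (2024) for general OCEs. The last paper also points out that a model-based learner needs to estimate only the original kernel. Rewriting risk constraints as expected-cost constraints is also the approach of the recent preprint arXiv:2612.07728.

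**Constrained RL:** Optimistic dual and primal-dual methods were analyzed by Efroni et al. (2020) and Ding et al. (2021). Our identity is the value difference lemma of that literature (see also Cai et al., 2020), applied with a budget attached to the trajectory. The $\ell_1$ confidence bound and the counting argument follow Weissman et al. (2003) and Jaksch et al. (2010). For the dual step we use the inequality of Zinkevich (2003) in the same way as GM. The update in Section 6 has the form of the Prod rule of Cesa-Bianchi et al. (2007). Exponential potentials were used to avoid Slater's condition in online convex optimization by Sinha & Vaze (2024) and Yu et al. (2026).

## 2. Problem Formulation

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and unknown kernels $P_h(\cdot\mid s,a)$. The rewards $r_h(s,a)$ and utilities $g_h(s,a)$ are deterministic, lie in $[0,1]$, and are observed at visited pairs. Policies may be randomized and history-dependent.

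Fix $\alpha<0$ and write $G=\sum_{h=1}^H g_h(s_h,a_h)$. The reward and the entropic risk of a policy are
$$J(\pi)=\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h),\qquad \rho(\pi)=\frac1\alpha\log\mathbb E_\pi e^{\alpha G}.$$
Both lie in $[0,H]$. A policy is feasible if $\rho(\pi)\ge\mathcal B$. Let $\pi^*$ be any feasible policy, for instance an optimal one. In particular, $\mathcal B\le H$. We abbreviate
$$M=V_{g,\max}=\frac{e^{|\alpha|H}-1}{|\alpha|}\ \ge H,\qquad M_r=H,\qquad M_g=M.$$

**Learning Metric**: If $\pi^k$ is played in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J(\pi^*)-J(\pi^k)\big),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\big(\mathcal B-\rho(\pi^k)\big).$$
The confidence level is $\delta\in(0,1)$. The notation $\tilde{\mathcal O}$ hides logarithmic factors in $S,A,H,K$, and inside it we take $\delta\le1/2$ as usual.

## 3. Solution Methodology

### 3.1. Augmented State

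Let $\epsilon=1/\lceil\sqrt K\rceil$. Let $\hat g_h\in[0,1]$ be $g_h$ rounded up to a multiple of $\epsilon$, and put $\hat G=\sum_h\hat g_h(s_h,a_h)$. Then $G\le\hat G\le G+H\epsilon$.

Define the grids $\mathcal C_h=\epsilon\mathbb Z\cap[1-h,H]$. Given an initial budget $\tau\in\mathcal C_1$, attach to any trajectory the budgets
$$c_1=\tau,\qquad c_{h+1}=c_h-\hat g_h(s_h,a_h).$$
Then $c_h\in\mathcal C_h$ and $-c_{H+1}=\hat G-\tau\in[-H,H]$. The policy generating the trajectory need not use these budgets. For a function $V$ of state and budget, write
$$(P_hV)(s,c,a)=\sum_{s'}P_h(s'\mid s,a)\,V\big(s',c-\hat g_h(s,a)\big).$$

### 3.2. Certainty Equivalence

Let $u(t)=(e^{\alpha t}-1)/\alpha$. This function is increasing, with $u(0)=0$ and $u(t)\le t$. Also, $|u|\le M$ on $[-H,H]$. The next lemma is all we use about the risk measure.

**Lemma 3.1.** *For every policy $\pi$ and every $\tau\in\mathbb R$,*
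$$\tau+\mathbb E_\pi u(\hat G-\tau)\le\rho(\pi)+H\epsilon .$$
*If $\tau\le\rho(\pi)$, then $\mathbb E_\pi u(\hat G-\tau)\ge0$.*

The proof is in Appendix B. We apply the second statement to $\pi^*$ with the budget
$$\tau^*=\epsilon\big\lfloor\max\{\mathcal B,0\}/\epsilon\big\rfloor\in\mathcal C_1,\qquad\text{which satisfies}\quad \mathcal B-\epsilon\le\tau^*\le\rho(\pi^*).$$

## 4. Algorithm

We restate GM's algorithm with the bonus scales $\beta_r,\beta_g$ and the reward caps $m_h$ as parameters. As in their Section 3.2, initial budgets lie in $[0,H]$. The step size, truncation level and resolution are theirs, with $1/\epsilon$ rounded to an integer.

---

**Algorithm 1** (Ghosh & Moharrami, 2025)

Set $\lambda_1=0$, $\xi=K^{1/4}$ and $\eta=K^{-1/4}/M$. For $k=1,\dots,K$:

1. Let $N_h^k(s,a)$ be the larger of $1$ and the number of earlier visits to $(s,a)$ at step $h$. Let $P_h^k(s'\mid s,a)$ be the number of those visits that led to $s'$, divided by $N_h^k(s,a)$.

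2. Set $V^k_{r,H+1}=0$ and $V^k_{g,H+1}(s,c)=u(-c)$. For $h=H,\dots,1$ and all $(s,c,a)$ with $c\in\mathcal C_h$, compute
$$Q^k_{r,h}=\min\Big\{r_h+P_h^kV^k_{r,h+1}+\frac{\beta_rH}{\sqrt{N_h^k}},\ m_h\Big\},\qquad Q^k_{g,h}=\min\Big\{P_h^kV^k_{g,h+1}+\frac{\beta_gM}{\sqrt{N_h^k}},\ M\Big\}.$$
Choose any $\pi_h^k(s,c)\in\arg\max_a(Q^k_{r,h}+\lambda_kQ^k_{g,h})(s,c,a)$. For $j\in\{r,g\}$, set $V^k_{j,h}(s,c)=Q^k_{j,h}(s,c,\pi^k_h(s,c))$.

3. Choose $\tau_k\in\mathcal C_1$ to maximize $V^k_{r,1}(s_1,\tau)+\lambda_k\big(\tau+V^k_{g,1}(s_1,\tau)\big)$. Put
$$R_k=V^k_{r,1}(s_1,\tau_k),\qquad U_k=\tau_k+V^k_{g,1}(s_1,\tau_k).$$

4. Set $\lambda_{k+1}=\mathrm{Proj}_{[0,\xi]}\big(\lambda_k+\eta(\mathcal B-U_k)\big)$.

5. Play the greedy actions starting from budget $\tau_k$. Call this history-dependent policy $\pi^k$.

---

At an unvisited pair we have $P_h^k=0$, so both $Q$-values equal their caps whenever $\beta_r,\beta_g\ge1$. Unobserved rewards and utilities are therefore never needed.

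**Parameters**: Let $C=2H/\epsilon$ be GM's grid size, so that $2H\sqrt K\le C\le4H\sqrt K$. The *published* parameters are
$$\beta_r=9\sqrt{SC\log(HSAKC/\delta)},\qquad \beta_g=6\sqrt{SC\log(HSAKCM/\delta)},\qquad m_h=H.$$
The *corrected* parameters divide this $\beta_r$ by $\sqrt H$, keep $\beta_g$, and take $m_h=H-h+1$. In both cases $\beta_r$ and $\beta_g$ are at least
$$\beta_0=2\sqrt{S\log(3HSAK/\delta)}.$$

## 5. Analysis

### 5.1. Main Result

**Theorem 5.1.** *Let $\beta_r,\beta_g\ge\beta_0$ and $m_h=H-h+1$. Put $E_j=6\beta_jM_jH\sqrt{SAK}$ for $j\in\{r,g\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le3MK^{3/4}+E_r,\qquad \mathrm{Violation}(K)\le6MK^{3/4}+E_g.$$
*The violation bound also holds for $m_h=H$.*

**Corollary 5.2** (GM's Theorem 5.1). *With the corrected parameters, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde{\mathcal O}\Big(V_{g,\max}K^{3/4}+\sqrt{H^4S^2A\log(1/\delta)}\,K^{3/4}\Big),$$
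$$\mathrm{Violation}(K)\le\tilde{\mathcal O}\Big(V_{g,\max}\sqrt{H^3S^2A\log(1/\delta)}\,K^{3/4}\Big).$$
*The violation bound also holds with the published parameters.*

The corollary follows by substitution. The corrected $\beta_r$ is $\tilde{\mathcal O}(K^{1/4}\sqrt{S\log(1/\delta)})$. If $M\le K$, then $\beta_g=\tilde{\mathcal O}(K^{1/4}\sqrt{HS\log(1/\delta)})$. If $M>K$, the trivial bound $\mathrm{Violation}(K)\le HK\le HM$ suffices. Thus $\tilde{\mathcal O}$ hides no dependence on $\alpha$.

### 5.2. Proof of Theorem 5.1

We take $m_h=H-h+1$ until the last paragraph of this section. Steps 1 and 2 hold for any nonnegative multipliers $\lambda_k$ chosen from past data. Their lemmas are proved in Appendices C and D.

**Step 1**: Define the Bellman residuals under the true kernel:
$$e^k_{r,h}=Q^k_{r,h}-r_h-P_hV^k_{r,h+1},\qquad e^k_{g,h}=Q^k_{g,h}-P_hV^k_{g,h+1}.$$
An $\ell_1$ bound on $P_h^k-P_h$ controls them at all budgets at once.

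**Lemma 5.3.** *With probability at least $1-\delta/3$, for all $j,k,h,s,c,a$,*
$$0\le e^k_{j,h}(s,c,a)\le\frac{2\beta_jM_j}{\sqrt{N_h^k(s,a)}}.$$

**Step 2**: We sum the residuals along a trajectory. Along $\pi^*$, their sign gives optimism. Along $\pi^k$, their size gives accuracy.

**Lemma 5.4.** *With probability at least $1-\delta$,*
$$R_k+\lambda_kU_k\ge J(\pi^*)+\lambda_k\tau^*\quad\text{for all }k,\tag{1}$$
$$\sum_k\big(R_k-J(\pi^k)\big)\le E_r,\qquad\sum_k\big(U_k-\rho(\pi^k)\big)\le E_g+H\sqrt K.\tag{2}$$

**Step 3**: Work on this event, and suppose for now that $\mathcal B\ge0$. Put $d_k=\mathcal B-U_k$, so that $|d_k|\le H+M\le2M$. Projection does not increase distances. Hence, for $\lambda\in[0,\xi]$,
$$(\lambda_{k+1}-\lambda)^2\le(\lambda_k-\lambda)^2+2\eta(\lambda_k-\lambda)d_k+4\eta^2M^2.\tag{3}$$
By (1), $\lambda_kd_k\le R_k-J(\pi^*)+\xi\epsilon$. Insert this in (3), sum over $k$, and divide by $2\eta$:
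$$\sum_k\big(J(\pi^*)-R_k\big)+\lambda\sum_kd_k\le\frac{\lambda^2}{2\eta}+2\eta M^2K+\xi\epsilon K\le\frac{\lambda^2}{2\eta}+3MK^{3/4}.\tag{4}$$

**Regret Bound**: Take $\lambda=0$ in (4) and add the first inequality of (2).

**Violation Bound**: Take $\lambda=\xi$ in (4). Since $J(\pi^*)\ge0$ and $R_k\le H$,
$$\sum_kd_k\le K^{-1/4}\big(HK+4MK^{3/4}\big)\le5MK^{3/4}.$$
Add the second inequality of (2), and use $H\sqrt K\le MK^{3/4}$.

**Negative Thresholds**: If $\mathcal B<0$, the violation is negative and $\tau^*=0$. Moreover, $0\le\lambda_{k+1}\le\max\{0,\lambda_k-\eta U_k\}$. So (3) holds for $\lambda=0$ with $d_k=-U_k$, and the regret proof is unchanged.

**The Published Cap**: If $m_h=H$, omit $r_h$ from the definition of $e^k_{r,h}$. Since $r_h\ge0$ and $P_hV^k_{r,h+1}\le H$, Appendix C still gives $e^k_{r,h}\ge0$. Appendix D then gives (1) with $0$ in place of $J(\pi^*)$. The bounds for $j=g$ are unaffected. This is all that the violation proof used. ∎

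## 6. Extension

The exponent $3/4$ comes from the size of the bonuses and from the dual update. Lemma 5.4 allows both to be changed.

**Theorem 6.1.** *Take $m_h=H-h+1$ and $\beta_r=\beta_g=\beta_0$. Put $\gamma=1/(4M\sqrt K)$ and replace the dual update by*
$$\lambda_1=\gamma,\qquad\lambda_{k+1}=\lambda_k\big(1+\gamma(\tau^*-U_k)\big).$$
*With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le1+E_r=\tilde{\mathcal O}\Big(\sqrt{H^4S^2AK\log(1/\delta)}\Big),$$
$$\mathrm{Violation}(K)\le M\sqrt K\big(3+4\log(1+HK)\big)+E_g=\tilde{\mathcal O}\Big(V_{g,\max}\sqrt{H^2S^2AK\log(1/\delta)}\Big).$$

*Proof.* Let $x_k=\gamma(\tau^*-U_k)$. Then $|x_k|\le1/(2\sqrt K)$, so $\lambda_k>0$ and Lemma 5.4 applies. Inequality (1) reads $J(\pi^*)-R_k\le(\lambda_k-\lambda_{k+1})/\gamma$. Hence
$$-HK\le\sum_k\big(J(\pi^*)-R_k\big)\le1-\prod_k(1+x_k)\le1.$$
Together with (2), this bounds the regret.

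It also shows that $\prod_k(1+x_k)\le1+HK$. Since $x\le\log(1+x)+x^2$ for $|x|\le1/2$, we get $\sum_kx_k\le\log(1+HK)+1/4$. Divide by $\gamma$, use $\mathcal B\le\tau^*+\epsilon$, and add the second inequality of (2). ∎

## 7. Conclusion and Future Work

The guarantees for an entropic risk constraint follow from a two-sided bound on Bellman residuals and one telescoping identity. The risk measure enters only through Lemma 3.1, and neither Slater's condition nor a Markov comparator is needed. We have not optimized the dependence on $S$ and $H$. Like GM, we allow violations to cancel across episodes. Whether an equally simple dual update can avoid this cancellation is left for future work.

## A. Limitations of the Published Reward Recursion

This appendix is not used in the proofs of the upper bounds. It shows that the regret bound of Corollary 5.2 fails if either correction is omitted. Both examples are deterministic and use $\delta=1/2$. Ties go to the lowest index, which GM's algorithm permits. Write $b_j(n)=\beta_jM_j/\sqrt n$.

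**The published reward bonus, with either cap.** Take $S=1$, $A=2$, $g\equiv0$ and $\mathcal B=0$. Let $H$ be even, $K=H^6$ and $\alpha=-1/H$, so that $M<2H$. Action 1 pays reward $0$ and action 2 pays reward $1$.

Since $C=2H^4$ and all counts are at most $H^6$, we always have $b_r>12$ and $b_g>8M/H$. Backward induction gives
$$Q^k_{r,h}\ge\min\{m_h,\ 12(H-h+1)\},\qquad Q^k_{g,h}\ge\min\{M,\ -M+8M(H-h+1)/H\}.$$
For $h\le H/2$, all $Q$-values therefore equal their caps, and action 1 is played. The regret is at least $KH/2=H^7/2$, whereas the claimed bound is $\tilde{\mathcal O}(H^{6.5})$.

**The cap $H$, with either reward bonus.** Take $H=2$, $S=4$, $A=3$, $\mathcal B=1$ and $\alpha=-10^{-3}$. Each first action leads to its own state. The pairs $(r,g)$ are as follows.

| First action | Step 1 | Step 2 |
|---|---|---|
| 1 | $(1,0)$ | $(1,\tfrac12)$ for every action |
| 2 | $(1,1)$ | $(0.99,1)$ for every action |
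| 3 | $(1,0)$ | $(1,0)$ for actions 1 and 2, and $(1,1)$ for action 3 |

The action sequence $(3,3)$ is feasible and earns the maximal reward $2$. Here $M<2.01$, and $t-0.01\le u(t)\le t$ for $|t|\le2$. Since $6M<9\sqrt2$, we have $b_g\le b_r$ for large $K$ with either reward bonus.

Call $Q^k_{r,h}+\lambda_k(\tau_k+Q^k_{g,h})$ the score of an action. Greedy actions maximize the score. First actions 1 and 2 always score at least $2+0.49\lambda_k$ and $1.99+1.99\lambda_k$, respectively.

Let $n_0\ge2$ be the least $n$ with $b_g(n)\le0.1$. Suppose $(3,1)$ has been played $n_0$ times. Whenever action 1 is greedy after first action 3, that first action scores at most $2+0.2\lambda_k$ and is not chosen. So $(3,1)$ is played at most $n_0$ times. Since $b_r(n_0)\ge b_g(n_0)\ge0.05$, its second action always scores at least $1.05-0.01\lambda_k$.

Let $n_1=\tilde{\mathcal O}(\sqrt K)$ be the least $n$ with $b_r(n)\le0.01$. After $n_1$ plays of $(3,3)$, another play would require
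$$1.01+1.01\lambda_k\ge1.05-0.01\lambda_k\ \text{ at step 2},\qquad 2+1.02\lambda_k\ge1.99+1.99\lambda_k\ \text{ at step 1}.$$
The first inequality forces $\lambda_k>0.03$, and the second forces $\lambda_k<0.02$. So $(3,3)$ is played at most $n_1$ times.

If first action 2 is played $n$ times, then $\mathrm{Violation}(K)\ge(K-n_1-n)/2-n$. Theorem 5.1 bounds the violation by $\tilde{\mathcal O}(K^{3/4})$, and this holds surely because the run is deterministic. Hence $n\ge K/3-o(K)$, and the regret $0.01n$ is linear in $K$.

## B. Proof of Lemma 3.1

Since $\mathbb E_\pi e^{\alpha G}=e^{\alpha\rho(\pi)}$, we have $\mathbb E_\pi u(G+x)=u(\rho(\pi)+x)$ for every real $x$. As $u$ is increasing and $G\le\hat G\le G+H\epsilon$,
$$u(\rho(\pi)-\tau)\le\mathbb E_\pi u(\hat G-\tau)\le u(\rho(\pi)+H\epsilon-\tau).$$
Use $u(t)\le t$ on the right and $u(0)=0$ on the left. ∎

## C. Proof of Lemma 5.3

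We use the Azuma–Hoeffding inequality (Hoeffding, 1963) in the following form. If $Z_1,\dots,Z_n$ are adapted to a filtration $(\mathcal F_i)$ and lie in a fixed interval of length $D$, then with probability at least $1-p$,
$$\sum_{i=1}^n\big(\mathbb E[Z_i\mid\mathcal F_{i-1}]-Z_i\big)\le D\sqrt{n\log(1/p)/2}.\tag{5}$$

For each $(h,s,a)$, draw $K$ independent successor states in advance, and use the $i$-th at the $i$-th visit. Let $\hat P_n$ be the empirical law of the first $n$ draws. For $\sigma\in\{\pm1\}^S$, inequality (5) gives
$$\langle\sigma,P_h(\cdot\mid s,a)-\hat P_n\rangle\le\beta_0/\sqrt n$$
except with probability $e^{-\beta_0^2/2}$. A union bound over $\sigma,h,s,a,n$ costs $2^SHSAK\,e^{-\beta_0^2/2}\le\delta/3$. Outside this event,
$$\|P_h^k(\cdot\mid s,a)-P_h(\cdot\mid s,a)\|_1\le\beta_0\big/\sqrt{N_h^k(s,a)}\quad\text{for all }k,h,s,a.$$
This includes unvisited pairs, where the left side is $1$.

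The recursion keeps $0\le V^k_{r,h}\le H-h+1$ and $|V^k_{g,h}|\le M$. Hence $|(P_h^k-P_h)V^k_{j,h+1}|$ is at most the bonus $b=\beta_jM_j/\sqrt{N_h^k}$.

Let $T$ be the true backup, namely $r_h+P_hV^k_{r,h+1}$ for $j=r$ and $P_hV^k_{g,h+1}$ for $j=g$. In the minimum defining $Q^k_{j,h}$, the first entry lies in $[T,T+2b]$ and the cap is at least $T$. Thus $T\le Q^k_{j,h}\le T+2b$. ∎

## D. Proof of Lemma 5.4

**The identity.** Hold the tables of episode $k$ fixed. Take any policy $\pi$ and any $\tau\in\mathcal C_1$. Attach budgets to the trajectory as in Section 3.1, and write $z_h=(s_h,c_h,a_h)$.

Given the history up to $a_h$, the next state has law $P_h(\cdot\mid s_h,a_h)$. Therefore
$$\mathbb E_\pi\,(P_hV^k_{j,h+1})(z_h)=\mathbb E_\pi\, V^k_{j,h+1}(s_{h+1},c_{h+1}).$$
Summing the definition of $e^k_{j,h}$ over $h$ now gives
$$V^k_{j,1}(s_1,\tau)=F_j+\mathbb E_\pi\sum_he^k_{j,h}(z_h)+\mathbb E_\pi\sum_h\big[V^k_{j,h}(s_h,c_h)-Q^k_{j,h}(z_h)\big],\tag{6}$$
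where $F_r=J(\pi)$ and $F_g=\mathbb E_\pi u(\hat G-\tau)$.

**Proof of (1).** Work on the event of Lemma 5.3, and take $(\pi,\tau)=(\pi^*,\tau^*)$. Add (6) for $j=r$ to $\lambda_k$ times (6) for $j=g$. The residuals are nonnegative. The combined bracket is nonnegative because $\pi^k_h$ is greedy for $Q^k_{r,h}+\lambda_kQ^k_{g,h}$. Finally, $F_g\ge0$ by Lemma 3.1. Hence
$$V^k_{r,1}(s_1,\tau^*)+\lambda_k\big(\tau^*+V^k_{g,1}(s_1,\tau^*)\big)\ge J(\pi^*)+\lambda_k\tau^*.$$
By the choice of $\tau_k$, the left side is at most $R_k+\lambda_kU_k$.

**Proof of (2).** Take $(\pi,\tau)=(\pi^k,\tau_k)$, so that the bracket in (6) vanishes. Let $Z_{j,k}=\sum_he^k_{j,h}(z_h^k)$ be the sum of residuals on the trajectory actually played. Let $\bar Z_{j,k}$ be its conditional expectation at the start of that trajectory. By (6) and Lemma 3.1,
$$R_k=J(\pi^k)+\bar Z_{r,k},\qquad U_k\le\rho(\pi^k)+H\epsilon+\bar Z_{g,k}.$$
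Since $\epsilon K\le\sqrt K$, it remains to show that $\sum_k\bar Z_{j,k}\le E_j$.

A triple $(h,s,a)$ visited $n$ times in total contributes $\sum_{i=0}^{n-1}\max\{1,i\}^{-1/2}\le2\sqrt n$ to $\sum_{k,h}N_h^k(s_h^k,a_h^k)^{-1/2}$. For each $h$ the visit counts add up to $K$. By Cauchy–Schwarz, the whole sum is at most $2H\sqrt{SAK}$. On the event of Lemma 5.3, it follows that
$$\sum_kZ_{j,k}\le4\beta_jM_jH\sqrt{SAK}.$$

The $Q$-values and the true backups are always at most $M_j$ in absolute value, so $|Z_{j,k}|\le2HM_j$ on every outcome. By (5), for each $j$, with probability at least $1-\delta/3$,
$$\sum_k(\bar Z_{j,k}-Z_{j,k})\le4HM_j\sqrt{K\log(3/\delta)/2}\le2\beta_jM_jH\sqrt K.$$
Adding the last two displays gives $\sum_k\bar Z_{j,k}\le E_j$. The three failure events have total probability at most $\delta$. ∎
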